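# Conditional independence graphs for nonlinear continuous-parameter time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the conditional independence graph of a stationary nonlinear continuous-time autoregression of arbitrary order, whose Brownian noise may be correlated and state dependent. In this graph, a missing edge means that two sample paths are independent given all remaining paths. We construct from the coefficients an explicit matrix differential operator and prove that its zero entries are exactly the missing edges. For Gaussian multivariate continuous-time autoregressive (MCAR) processes, its symbol is a multiple of the inverse spectral density. In general it is the second variation of an action of Onsager–Machlup type, but the scalar curvature enters with the factor 1/8 instead of 1/12, and no other factor gives the right graph. A Hammersley–Clifford theorem on path space follows. No growth, moment or mixing conditions are imposed. The one structural assumption is that the noise covariance of the conditioning components does not depend on the other components. Without it, we show that no local criterion exists.

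## 1. Introduction

This paper concerns undirected graphical models for stationary processes in continuous time. Such a model should tell us whether two components still carry information about each other once the paths of all other components are known. To be useful, it should also let us read the answer from the coefficients of the process.

For a random vector $(Y_1,\dots,Y_k)$ with a smooth positive density $q$, and with $V=\{1,\dots,k\}$, both aims are met by the equivalence

$$
Y_a\perp\!\!\!\perp Y_b\mid Y_{V\setminus\{a,b\}}\quad\Leftrightarrow\quad \partial_a\partial_b\log q=0. \tag{1.1}
$$

It leads to the Hammersley–Clifford factorisation (Lauritzen, 1996; Spantini, Bigoni and Marzouk, 2018). In the Gaussian case, (1.1) describes the zeros of the precision matrix, and hence the vanishing partial correlations.

The second-order half of this picture is available for time series. Dahlhaus (2000) developed partial correlation graphs in discrete time, and Fasen-Hartmann and Schenk (2024) constructed them in continuous time. For an MCAR process with autoregressive polynomial $P$ and noise covariance $\Sigma$, the latter authors show that $a$ and $b$ are not adjacent exactly when

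$$
\big[P(-i\lambda)^\top\Sigma^{-1}P(i\lambda)\big]_{ab}=0\quad\text{for all }\lambda\in\mathbb R. \tag{1.2}
$$

For Gaussian processes this decides conditional independence. For nonlinear processes it is not enough to consider partial correlations: in Example 4.4 the partial correlation graph is the complement of the conditional independence graph.

The literature on nonlinear stochastic differential equations mainly offers sufficient conditions. Deuschel (1987) and Cattiaux, Rœlly and Zessin (1996) describe gradient diffusions as Gibbs measures on path space. Lacker, Ramanan and Wu (2021) obtain a second-order Markov field property for locally interacting drifts and suitable initial laws. They exclude interactions in the noise, since their method needs a product reference measure. Mogensen and Hansen (2022), Boeken and Mooij (2026) and Kempf, Kilbertus and Manten (2026) deduce local or conditional independences from separation in causal graphs. Sakthivadivel (2026) expresses conditional independence of paths as the factorisation of a conditional likelihood, assuming domination by a product law, or as a splitting of the generator of the conditioned process. Exact criteria are known for Lévy processes (Engelke, Ivanovs and Thøstesen, 2024), while Boege et al. (2024) treat the different question of independence at one time point. We know of no necessary and sufficient condition on the coefficients of a stationary nonlinear diffusion, even for additive noise.

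We provide such a condition, for equations of every order $p$. Let $g$ be the inverse noise covariance, viewed as a Riemannian metric with scalar curvature $R$, and let $\beta$ be the drift relative to the Brownian motion of $g$. We consider the Lagrangian

$$
\mathscr L=\tfrac12|y^{(p)}-\beta|_g^2+\tfrac12\operatorname{div}\beta-\tfrac18R .
$$

Theorem 3.3 states that the second variation of $\int\mathscr L\,dt$ plays the part of the Hessian in (1.1). For Gaussian MCAR processes this reduces to (1.2).

There are three obstacles. First, with state-dependent noise the conditional law of two paths can be singular to every product measure, so there may be no density to factorise. Second, the stationary law is unknown and enters through boundary terms that are merely measurable. Third, on the whole real line, dependence could in principle come from the infinitely remote past and future.

Our treatment uses several known ideas. Coupling by change of measure is due to Arnaudon, Thalmaier and Wang (2006) and, for multiplicative noise, to Wang (2011). That nondegeneracy yields conditional ergodicity is the principle of van Handel (2009) and Tong and van Handel (2012). The description of diffusion bridges by local invariants goes back to Clark (1991).

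**Structure of the paper.** Section 2 introduces the processes and two properties of their conditional laws. Section 3 defines the precision operator and contains the main theorem. In Section 4 we derive the Markov properties of the conditional independence graph and compare it with other graphs. Section 5 makes the edges explicit for particular models, and Section 6 concludes. The proofs are collected in Appendix A.

**Notation.** We write $M_{AB}$ for a submatrix, $X[s,t]$ for the path of $X$ on $[s,t]$, $D$ for the time derivative and $\mathbf 1_a$ for the $a$-th unit vector. Smooth means $C^\infty$. By *weak union* we mean that two conditionally independent random elements stay so when a function of each is added to the conditioning.

## 2. Preliminaries

Fix $p\ge1$. Points of $\mathbb R^{kp}$ are written $x=(y^0,\dots,y^{p-1})$ with $y^j\in\mathbb R^k$, and $z=y^{p-1}$. For $A\subseteq V$, the vector $x_A$ collects the $A$-components of all $y^j$. Accordingly, the *state* of a process $Y_V$ is $X=(Y_V,\dots,D^{p-1}Y_V)$, and $Z=D^{p-1}Y_V$.

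**Definition 2.1.** Let $\mu:\mathbb R^{kp}\to\mathbb R^k$ and $\sigma:\mathbb R^{kp}\to\mathbb R^{k\times k}$ be smooth, with $\Sigma=\sigma\sigma^\top$ positive definite everywhere. Let $W$ be a standard Brownian motion, and suppose that

$$
dZ(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t) \tag{2.1}
$$

does not explode from any initial state $x$. Denote the law of the solution by $P_x$. We call $\mathcal Y_V=(Y_V(t))_{t\in\mathbb R}$ a *nonlinear MCAR($p$) process* if its state is a strictly stationary Markov process with transition laws $P_x$.

For $p=1$ these are the stationary elliptic diffusions. Throughout, $\mathcal Y_V$ is a nonlinear MCAR($p$) process and $\mathcal Y_A$ is the subprocess with components in $A$.

The path $\mathcal Y_C$ determines $\Sigma_{CC}(X(t))$ through its quadratic variation. We need this to reveal nothing exact about the other components.

**Definition 2.2.** A set $C\subseteq V$ is *regular* if $\Sigma_{CC}(x)$ depends only on $x_C$.

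**Remark 2.3.** All subsets are regular exactly when $\Sigma_{ab}$ depends only on $(x_a,x_b)$ for all $a,b$, including $a=b$. This covers arbitrary constant covariances, volatilities depending on their own component, and correlations depending on the two components concerned. The drift is not restricted.

Regularity corresponds to the positivity of $q$ in (1.1), in the following sense.

**Proposition 2.4.** *The set $C$ is regular if and only if, for all $T>0$ and all $x,x'$ with $x_C=x'_C$, the laws of $(X_C[0,T],X(T))$ under $P_x$ and $P_{x'}$ are equivalent.*

It also ensures that no information survives at infinity once $\mathcal Y_C$ is given.

**Proposition 2.5.** *Let $C$ be regular and $\mathcal G_n=\sigma(\mathcal Y_C,X(t):|t|\ge n)$. Then $\bigcap_n\mathcal G_n=\sigma(\mathcal Y_C)$ up to null sets.*

## 3. Conditional independence relation

We first construct the operator that replaces the inverse spectral density, and then state the main result. The relation $\mathcal Y_A\perp\!\!\!\perp\mathcal Y_B\mid\mathcal Y_C$ always means conditional independence of the entire paths on $\mathbb R$.

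### 3.1. The Lagrangian and the precision operator

Treat $y^0,\dots,y^{p-2}$ as parameters, and regard $g=\Sigma^{-1}$ as a Riemannian metric in the variable $z\in\mathbb R^k$. Let $\Delta_g$, $\operatorname{div}$ and $R$ be its Laplace–Beltrami operator, divergence and scalar curvature, where spheres have $R>0$. With $\partial_i=\partial/\partial z_i$, define the vector field $\beta$ by

$$
\tfrac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j+\sum_i\mu_i\partial_i=\tfrac12\Delta_g+\sum_i\beta_i\partial_i. \tag{3.1}
$$

**Definition 3.1.** With $v=y^p\in\mathbb R^k$, the *Lagrangian* of $\mathcal Y_V$ is

$$
\mathscr L(x,v)=\tfrac12(v-\beta)^\top g\,(v-\beta)+\tfrac12\operatorname{div}\beta-\tfrac18R. \tag{3.2}
$$

The *precision operator* along a smooth path $y$ has the entries

$$
K[y]_{ab}\,\psi=\sum_{m,n=0}^p(-D)^m\Big(\frac{\partial^2\mathscr L}{\partial y^m_a\,\partial y^n_b}(y,Dy,\dots,D^py)\,D^n\psi\Big).
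$$

We write $K_{AB}=0$ if $K[y]_{ab}=0$ for all smooth $y$ and all $a\in A$, $b\in B$.

**Remark 3.2.**

(a) For test functions $\phi,\psi$, the integral $\int\phi\,K[y]_{ab}\psi\,dt$ is the second derivative of $\int\mathscr L\,dt$ at $y$ in the directions $\phi\mathbf 1_a$ and $\psi\mathbf 1_b$. Hence $K$ is unchanged when we add to $\mathscr L$ a *total derivative* $Dh=\sum_{j<p}y^{j+1}\cdot\partial h/\partial y^j$ of a smooth function $h(x)$.

(b) The coefficients of $K[y]$ are polynomials in $D^py,\dots,D^{2p}y$. Thus $K_{AB}=0$ is a finite system of partial differential equations for $\mu$ and $\Sigma$. It does not involve the stationary distribution.

(c) For constant $\Sigma$ we have $\beta=\mu$ and $R=0$.

(d) For $p=1$, the Onsager–Machlup Lagrangian is (3.2) with $1/12$ in place of $1/8$ (Takahashi and Watanabe, 1981). Several constants, $1/8$ among them, occur for path integrals in curved space, depending on the discretisation (Dekker, 1980; Andersson and Driver, 1999). Example 5.4 shows that conditional independence forces $1/8$.

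### 3.2. Characterisations of the conditional independence relation

**Theorem 3.3.** *Let $A,B,C$ partition $V$, where $A,B\ne\emptyset$ and $C$ is regular. Then the following statements are equivalent.*

*(a) $\mathcal Y_A\perp\!\!\!\perp\mathcal Y_B\mid\mathcal Y_C$.*

*(b) For some $T>0$, or equivalently for all $T>0$,*
$$X_A[0,T]\perp\!\!\!\perp X_B[0,T]\mid\big(X_C[0,T],X(0),X(T)\big).$$

*(c) $K_{AB}=0$.*

*(d) There are smooth functions $\mathscr L_1,\mathscr L_2$ and $h=h(x)$ with*
$$\mathscr L=\mathscr L_1(x_{A\cup C},v_{A\cup C})+\mathscr L_2(x_{B\cup C},v_{B\cup C})+Dh.$$

Without regularity, conditional independence is no longer a local property of the coefficients.

**Proposition 3.4.** *Let $k=5$, $p=1$ and $C=\{3,4,5\}$. There is a nonlinear MCAR(1) process for which $\mathcal Y_1\perp\!\!\!\perp\mathcal Y_2\mid\mathcal Y_C$ fails, although on every ball its coefficients agree with those of a process for which the relation holds.*

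Consequently, no condition imposed point by point on the germs of $(\mu,\Sigma)$ can characterise conditional independence for arbitrary $C$.

## 4. Conditional independence graphs

In this section and the next, all subsets of $V$ are regular. We first treat the Markov properties and then turn to other graphical models.

### 4.1. Conditional independence graphs and Markov properties

**Definition 4.1.** The *conditional independence graph* $G_{CI}=(V,E_{CI})$ is defined, for $a\ne b$, by
$$a-b\notin E_{CI}\quad\Leftrightarrow\quad\mathcal Y_a\perp\!\!\!\perp\mathcal Y_b\mid\mathcal Y_{V\setminus\{a,b\}}.$$

Theorem 3.3 gives the edge characterisation

$$
a-b\notin E_{CI}\quad\Leftrightarrow\quad K_{ab}=0. \tag{4.1}
$$

It also gives a Hammersley–Clifford theorem, even though the path law need not have a density with respect to any product measure.

**Theorem 4.2.** *For an undirected graph $G$ on $V$, the following statements are equivalent.*

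*(P) $\mathcal Y_a\perp\!\!\!\perp\mathcal Y_b\mid\mathcal Y_{V\setminus\{a,b\}}$ for all distinct non-adjacent $a,b$.*

*(L) $\mathcal Y_a\perp\!\!\!\perp\mathcal Y_{V\setminus(\mathrm{ne}(a)\cup\{a\})}\mid\mathcal Y_{\mathrm{ne}(a)}$ for all $a$, where $\mathrm{ne}(a)$ is the set of neighbours of $a$.*

*(G) $\mathcal Y_A\perp\!\!\!\perp\mathcal Y_B\mid\mathcal Y_C$ for all disjoint $A,B,C$ such that $C$ separates $A$ from $B$.*

*(F) $\mathscr L=\sum_I\mathscr L_I(x_I,v_I)+Dh$ for smooth $\mathscr L_I$ and $h$, where $I$ runs over the complete subsets of $G$.*

*In particular, all four hold for $G_{CI}$, which is the smallest graph with any of these properties.*

### 4.2. Causality graphs and partial correlation graphs

For $a\neq b$, draw $a\to b$ if $\mu_b$ depends on $x_a$, and join $a$ and $b$ by a dashed edge if $\Sigma_{ab}\not\equiv0$. For MCAR processes this is the local causality graph in Fasen-Hartmann and Schenk (2024, Section 5.3). Its *augmented graph* $(V,E^{\mathrm{aug}})$ joins two vertices if they are linked by a path on which every intermediate vertex meets only arrowheads and dashed edges. The inclusion found there extends to the nonlinear case.

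**Corollary 4.3.** *We have $E_{CI}\subseteq E^{\mathrm{aug}}$.*

Their Ornstein–Uhlenbeck examples show that the inclusion can be strict, and (4.1) identifies exactly which edges disappear. In contrast, there is no general inclusion between $G_{CI}$ and the partial correlation graph.

**Example 4.4.** Let
$$dY_3=-Y_3\,dt+dW_3,\qquad dY_i=(-Y_i+Y_3^2-\tfrac12)\,dt+dW_i,\quad i=1,2.$$
By Proposition 5.1 below, $E_{CI}=\{1-3,\;2-3\}$. The symmetry $\mathcal Y_3\mapsto-\mathcal Y_3$ shows that $\mathcal Y_3$ is uncorrelated with $(\mathcal Y_1,\mathcal Y_2)$. The latter two are sums of a common non-zero process and independent Ornstein–Uhlenbeck processes. So the partial correlation graph has the single edge $1-2$.

## 5. Conditional independence graphs for diffusions and MCAR processes

For a Gaussian MCAR($p$) process, $\mathscr L$ equals $\frac12(P(D)y)^\top\Sigma^{-1}P(D)y$ up to a constant. Hence $K=P(-D)^\top\Sigma^{-1}P(D)$, and (4.1) is (1.2). For nonlinear diffusions the criterion is almost as short.

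**Proposition 5.1.** *Let $p=1$ and put*
$$F_{ij}=\partial_i(g\beta)_j-\partial_j(g\beta)_i,\qquad U=\tfrac12\beta^\top g\beta+\tfrac12\operatorname{div}\beta-\tfrac18R.$$
*Then $a-b\notin E_{CI}$ if and only if, everywhere on $\mathbb R^k$,*
$$g_{ab}=0,\qquad F_{ab}=0,\qquad \partial_bF_{ac}=0\ \ (c\in V),\qquad \partial_a\partial_bU=0.$$

For $\mu(y)=\mathbf Ay$ and constant $\Sigma$, the third condition is void. The others say that $\Sigma^{-1}$, $\mathbf A^\top\Sigma^{-1}-\Sigma^{-1}\mathbf A$ and $\mathbf A^\top\Sigma^{-1}\mathbf A$ vanish at $(a,b)$, as in Fasen-Hartmann and Schenk (2024, Section 5.4).

**Example 5.2.** Let $p=1$, $\Sigma=I_k$ and $\mu=\frac12\nabla\log q$, where $q$ is the stationary density. Then $F=0$ and $U=\Delta\sqrt q/(2\sqrt q)$. In contrast with the fixed-time criterion (1.1), we obtain
$$a-b\notin E_{CI}\quad\Leftrightarrow\quad\partial_a\partial_b\frac{\Delta\sqrt q}{\sqrt q}=0.$$

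**Example 5.3.** Consider a stationary kinetic Langevin process, with $p=2$, $\Sigma=I_k$ and $\mu=-\gamma z-\nabla\Phi(y^0)$ for some $\gamma>0$. Up to a constant and a total derivative,
$$\mathscr L=\tfrac12|\ddot y|^2+\tfrac12\gamma^2|\dot y|^2+\ddot y\cdot\nabla\Phi+\tfrac12|\nabla\Phi|^2.$$
For $a\ne b$, the coefficient of $D^2$ in $K_{ab}$ is $2[\nabla^2\Phi]_{ab}$. If it vanishes identically, only the last term of $\mathscr L$ contributes to $K_{ab}$. Thus
$$a-b\notin E_{CI}\quad\Leftrightarrow\quad[\nabla^2\Phi]_{ab}\equiv0\ \text{ and }\ [(\nabla^2\Phi)^2]_{ab}\equiv0.$$

**Example 5.4.** Let $r(y)=\tanh(\sin y)$ and
$$dY_3=-Y_3\,dt+dW_3,\qquad dY_i=-Y_i\,dt+\sqrt{1-r(Y_i)^2}\,dW_i+r(Y_i)\,dW_3,\quad i=1,2.$$
All subsets are regular. In Appendix A.4 we check that $1-2\notin E_{CI}$, while $\partial_1\partial_2R=-2\sin y_1\sin y_2$. So any constant other than $1/8$ in (3.2), including the Onsager–Machlup value, produces a false edge.

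## 6. Conclusion

For nonlinear continuous-time autoregressions with regular noise, conditional independence given all remaining paths is a local property of the coefficients. It is decided by the precision operator, which extends both the Hessian of a log-density and the inverse spectral density. The resulting graph is globally Markov, and its cliques decompose the Lagrangian.

When some components are marginalised out, Theorem 4.2 gives sufficient conditions only. Processes with jumps and the estimation of $K$ are not treated here.

## Appendix A: Proofs

A *system* is an equation (2.1), in any dimension, with smooth coefficients, invertible $\sigma$ and no explosion. Its solutions are strong and pathwise unique, and their laws depend on $\sigma$ only through $\Sigma$.

We use the support theorem of Stroock and Varadhan (1972) in the following form. Take a non-exploding Stratonovich equation with smooth coefficients and a fixed initial point, and replace $W$ by a smooth function. Then any solution on $[0,T]$ of the resulting ordinary equation lies in the support of the law, for the uniform norm. (Unbounded coefficients are cut off outside a neighbourhood of that solution.) For a system, every smooth path with the given initial state arises in this way. In particular, $X(t)$ has full support for $t>0$.

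For regular $C$ we put $H=V\setminus C$ and choose

$$
\sigma=\begin{pmatrix}\Gamma^{1/2}&\Sigma_{HC}\Sigma_{CC}^{-1/2}\\0&\Sigma_{CC}^{1/2}\end{pmatrix},\qquad
\Gamma=\Sigma_{HH}-\Sigma_{HC}\Sigma_{CC}^{-1}\Sigma_{CH}=(g_{HH})^{-1}. \tag{A.1}
$$

The *reference system* has the same $\sigma$ and the drift $\mu_i^0=-\Sigma_{ii}^2z_i$. Its law is denoted by $Q_x$. Under this system the drift of $Z_i^4$ is $-4\Sigma_{ii}^2Z_i^4+6\Sigma_{ii}Z_i^2\le9/4$. By optional stopping there is no explosion, and

$$
Q_x\Big(\sup_{t\le T}\sum_iZ_i(t)^4\ge N\Big)\le\frac{\sum_iz_i^4+9kT/4}{N}. \tag{A.2}
$$

For regular $C$, the reference equation for $X_C$ is autonomous. So under $Q_x$ the paths $X_C[0,T]$ and $W_C[0,T]$ generate the same completed $\sigma$-field.

### A.1. Proofs of Section 2

**Lemma A.1.** *Let $\rho\le T$ be a stopping time. Let $X'$ be an adapted state process on $[0,\rho]$ with $X'(0)=x$ and $dZ'=\nu\,dt+\sigma(X')\,dW$, where $\nu$ is progressive and $\int_0^\rho|\nu|^2dt<\infty$ a.s. Then $\mathbb P(\rho=T,\,X'\in\cdot)$ is absolutely continuous with respect to both $P_x$ and $Q_x$ on $[0,T]$.*

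*Proof.* Put $\vartheta=\sigma(X')^{-1}(\nu-\mu(X'))$ and $\rho_n=\rho\wedge\inf\{t:\int_0^t|\vartheta|^2\ge n\}$. By Girsanov's theorem, $W+\int_0^{\cdot\wedge\rho_n}\vartheta\,dt$ is a Brownian motion under an equivalent measure. The solution of (2.1) driven by it has law $P_x$ under that measure and equals $X'$ up to $\rho_n$. Hence $\mathbb P(\rho_n=T,\,X'\in\cdot)\ll P_x$. Almost surely $\rho_n=\rho$ for large $n$, which gives the claim. The argument for $Q_x$ is the same. ∎

Now let $C$ be regular and let $X$ solve a system with $\sigma$ as in (A.1). For a control $u$, define $X'$ by

$$
X'_C=X_C,\qquad dZ'_H=(\mu_H(X)+u)\,dt+\sigma_{HV}(X')\,dW. \tag{A.3}
$$

The rows $C$ of $\sigma(X')$ and $\sigma(X)$ agree, so $X'$ has the form required in Lemma A.1. A *coupling* consists of $u$ and a stopping time $\rho\le T$ such that $X'$ exists and $u$ is bounded up to $\rho$, and $X'(T)=X(T)$ on $\{\rho=T\}$. On this event we say that it *succeeds*. Below, $c$ and $c_N$ may depend on $T$ and on the system, and may change from line to line.

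**Lemma A.2.** *(a) For $N\ge1$ and $\eta\in(0,1]$ there is a coupling with $|X'-X|+|u|\le c\eta$ before $\rho$, whose failure probability is at most*
$$\mathbb P\Big(\sup_{[0,T]}|X|\ge N\Big)+c_N\eta^{-2}\,\mathbb E|X'(0)-X(0)|^2.$$
*(b) For any deterministic initial states with $X_C'(0)=X_C(0)$, there are couplings with arbitrarily small failure probability.*

*Proof.* (a) Put $\tau=T-t$, $\delta=Y'_H-Y_H$ and $\zeta_j=\tau^{j-p}D^j\delta$ for $0\le j<p$. Take $u=\sum_j\kappa_j\zeta_j$ with real constants $\kappa_j$. Then

$$
\begin{aligned}
d\zeta_j&=\tau^{-1}\big((p-j)\zeta_j+\zeta_{j+1}\big)dt,\qquad j<p-1,\\
d\zeta_{p-1}&=\tau^{-1}(\zeta_{p-1}+u)\,dt+\tau^{-1}\big(\sigma_{HV}(X')-\sigma_{HV}(X)\big)dW.
\end{aligned}
$$

The drift is $\tau^{-1}M\zeta$, with a constant $p\times p$ matrix $M$ acting on the index $j$. Choose the $\kappa_j$ so that the Euler equation $D^p\delta=\sum_j\kappa_j\tau^{j-p}D^j\delta$ has the solutions $\tau^{p+1},\dots,\tau^{2p}$. This is possible because falling factorials form a basis of the polynomials. Then $M$ has eigenvalues $-1,\dots,-p$, so some Hilbert norm $\|\cdot\|_*$ is non-increasing along $\dot\zeta=M\zeta$.

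Let $\rho$ be the first time in $[0,T)$ at which $|X|\ge N$ or $|\zeta|\ge\eta$, and let $\rho=T$ if there is none. Before $\rho$ we have $|X'-X|\le c\tau|\zeta|$. Since $\sigma$ is locally Lipschitz, the noise coefficient of $\zeta$ is then at most $c_N|\zeta|$. By Itô's formula, $e^{-c_Nt}\|\zeta(t)\|_*^2$, stopped at $\rho$, is a non-negative supermartingale on $[0,T)$. The maximal inequality gives the stated bound. On $\{\rho=T\}$ we have $|X'-X|\le c\tau\eta\to0$.

(b) Choose a smooth path $h$ on $[0,T/2]$ whose state is $X'_H(0)-X_H(0)$ at time $0$ and zero at time $T/2$. Put $\xi=Z'_H-Z_H-D^{p-1}h$ and $u=D^ph-\lambda\xi$. Then $\xi(0)=0$ and
$$d\xi=-\lambda\xi\,dt+\big(\sigma_{HV}(X')-\sigma_{HV}(X)\big)dW.$$
Stop when $|X|\ge N$ or $|\xi|\ge\varepsilon$, where $\varepsilon\le1$. Until then $X'$ stays in a compact set that does not depend on $\lambda$. So the drift of $|\xi|^4$ is at most
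$$-4\lambda|\xi|^4+6c_N|\xi|^2\le 9c_N^2/(4\lambda).$$
The probability of stopping because $|\xi|=\varepsilon$ therefore tends to zero as $\lambda\to\infty$. If no stop occurs, integration gives $|X'(T/2)-X(T/2)|\le c\varepsilon$, and we continue on $[T/2,T]$ with (a) and $\eta=1$. It remains to take $N$ large, then $\varepsilon$ small, and then $\lambda$ large. ∎

*Proof of Proposition 2.4.* Let $C$ be regular, and couple $X\sim P_x$ with $X'$ started at $x'$. On success, $(X_C[0,T],X(T))=(X'_C[0,T],X'(T))$. By Lemma A.1, a null set for this pair under $P_{x'}$ has $P_x$-probability at most the failure probability. By Lemma A.2(b) it is $P_x$-null. Exchanging $x$ and $x'$ gives equivalence.

Conversely, if $\Sigma_{CC}(x)\ne\Sigma_{CC}(x')$, then the derivative at $0$ of the quadratic covariation of $Z_C$ separates the two laws. ∎

We record a consequence. For $s<t$, let $\Upsilon$ be either $(X_C[s,t],X(t))$ or $(X_C[s,\infty),X(t))$, and let $\Pi(x,\cdot)$ be its law given $X(s)=x$. Proposition 2.4 and the Markov property give a jointly measurable $r$, with values in $(0,\infty)$, such that

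$$
\Pi(x,d\upsilon)=r(x,\upsilon)\,\Pi\big((0_H,x_C),d\upsilon\big). \tag{A.4}
$$

*Proof of Proposition 2.5.* Take $\Upsilon=(X_C[0,\infty),X(1))$. By (A.4), the joint law of $X(-\infty,0]$ and $\Upsilon$ is equivalent to one under which they are independent given $X_C(0)$. Under the latter law, $X(0)$ and $X(1)$ are independent given $\mathcal Y_C$, by weak union.

Hence the true conditional law of $(X(0),X(1))$ given $\mathcal Y_C$ is a.s. equivalent to a product measure. It therefore has a positive density $\varrho_0$ with respect to the product of its marginals. Shifting time gives the corresponding density $\varrho_n$ for $(X(n),X(n+1))$.

Let $E\in\bigcap_n\mathcal G_n$. By the Markov property and martingale convergence,
$$\mathbb P(E\mid\mathcal Y_C,X[-n,n])=u_n\big(\mathcal Y_C,X(-n),X(n)\big)\to1_E\quad\text{a.s.}$$
for measurable functions $u_n$. Let $X,X',X''$ be conditionally i.i.d. given $\mathcal Y_C$. Let $\mathbb P_n$ and $\mathbb P_n'$ be the laws of

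$$
\big(\mathcal Y_C,X(-n-1),X(-n),X(n),X(n+1)\big),\qquad
\big(\mathcal Y_C,X'(-n-1),X(-n),X(n),X''(n+1)\big).
$$

By weak union, $X$ is still Markov given $\mathcal Y_C$. So $d\mathbb P_n'/d\mathbb P_n=(\varrho_{-n-1}\varrho_n)^{-1}$. Under $\mathbb P_n'$ the law of each factor is independent of $n$, by stationarity, so these densities are tight. Thus $\mathbb P_n(E_n)\to0$ implies $\mathbb P_n'(E_n)\to0$ for any events $E_n$.

Applying this to the difference of $u_{n+1}$ and $u_n$, we obtain
$$u_{n+1}\big(\mathcal Y_C,X'(-n-1),X''(n+1)\big)\to1_E(X)\quad\text{in probability}.$$
The left side is independent of $X$ given $\mathcal Y_C$. Hence $E$ is conditionally independent of itself, and $\mathbb P(E\mid\mathcal Y_C)=1_E$ a.s. ∎

### A.2. Proofs of Section 3

The vector fields $e_i=\sum_j\sigma_{ji}\partial_j$ are orthonormal for $g$. Write
$$[e_i,e_j]=\sum_lc_{ij}^le_l,\qquad d_i=\operatorname{div}e_i=\sum_jc_{ji}^j,\qquad w=\sigma^{-1}v.$$
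Define $\alpha$ by writing the operator (3.1) as $\frac12\sum_ie_i^2+\sum_i\alpha_ie_i$. In Stratonovich form, (2.1) then reads $dZ=\sigma\alpha\,dt+\sigma\circ dW$.

**Lemma A.3.** *We have*

$$
R=-\sum_i(2e_id_i+d_i^2)-\tfrac14\sum_{i,j,l}(c_{ij}^l)^2-\tfrac12\sum_{i,j,l}c_{ij}^lc_{il}^j, \tag{A.5}
$$

$$
\mathscr L=\tfrac12\sum_i\big((w_i-\alpha_i)^2+d_iw_i+e_i\alpha_i\big)+\tfrac1{32}\sum_{i,j,l}(c_{ij}^l)^2+\tfrac1{16}\sum_{i,j,l}c_{ij}^lc_{il}^j. \tag{A.6}
$$

*Proof.* Sum the Ricci identity
$$\operatorname{Ric}(e_j,e_j)=\operatorname{div}(\nabla_{e_j}e_j)-e_j(\operatorname{div}e_j)-\operatorname{tr}(\nabla e_j\circ\nabla e_j)$$
over $j$. Since $\sum_j\nabla_{e_j}e_j=-\sum_id_ie_i$, the first two terms give the first term of (A.5). Koszul's formula reads $2\langle\nabla_{e_i}e_j,e_l\rangle=c_{ij}^l+c_{lj}^i+c_{li}^j$. So the traces add up to
$$\tfrac14\sum\big((c_{ij}^l+c_{lj}^i)^2-(c_{li}^j)^2\big)=\tfrac14\sum(c_{ij}^l)^2+\tfrac12\sum c_{ij}^lc_{il}^j,$$
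which proves (A.5).

Next, $\Delta_g=\sum_i(e_i^2+d_ie_i)$ gives $\beta=\sum_i(\alpha_i-d_i/2)e_i$. Therefore
$$\tfrac12|v-\beta|_g^2+\tfrac12\operatorname{div}\beta=\tfrac12\sum_i\big((w_i-\alpha_i)^2+d_iw_i+e_i\alpha_i\big)-\tfrac18\sum_i(2e_id_i+d_i^2).$$
Adding $-R/8$ cancels the last sum and yields (A.6). ∎

Let $\mathscr L^0$ and $\alpha^0$ belong to the reference system, and put $f=\alpha-\alpha^0=\sigma^{-1}(\mu-\mu^0)$. By (A.6), the difference $\Lambda=\mathscr L^0-\mathscr L$ is affine in $v$:
$$\Lambda=\omega\cdot v-\omega_0,\qquad\omega=\sigma^{-\top}f,\qquad\omega_0=f\cdot\alpha^0+\tfrac12|f|^2+\tfrac12\sum_ie_if_i.$$
Neither system explodes. So Girsanov's theorem, applied up to the exit times of balls, gives $\log(dP_x/dQ_x)=\int f\cdot dW-\frac12\int|f|^2dt$ on $[0,T]$, where $W$ drives the reference system. Converting to Stratonovich form yields

$$
\frac{dP_x}{dQ_x}=e^{S_T},\qquad S_T=\int_0^T\omega(X)\circ dZ-\int_0^T\omega_0(X)\,dt. \tag{A.7}
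$$

We fix a Borel version of $S_T$ on path space. Stochastic integrals are limits in probability of Riemann sums. Hence, for a process as in Lemma A.1, this version agrees a.s. on $\{\rho=T\}$ with the integral computed along that process.

A function of $(x,v)$ *splits* if it is the sum of a smooth function of the variables indexed by $A\cup C$ and a smooth function of those indexed by $B\cup C$. A vector field is *compatible* if its components in $A$, $B$ and $C$ depend only on $x_{A\cup C}$, $x_{B\cup C}$ and $x_C$, respectively. Consider the condition

$$
C,\ A\cup C\text{ and }B\cup C\text{ are regular, and }g_{AB}=0. \tag{A.8}
$$

**Lemma A.4.** *Assume (A.8). Then $v^\top gv$ splits, and so does the Lagrangian of every compatible drift, in particular $\mathscr L^0$. Under $Q_x$ we have $X_A[0,T]\perp\!\!\!\perp X_B[0,T]\mid X_C[0,T]$.*

*Proof.* The matrix $\Gamma$ in (A.1) is block diagonal. So
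$$\sigma=\begin{pmatrix}\sigma_{AA}&0&\sigma_{AC}\\0&\sigma_{BB}&\sigma_{BC}\\0&0&\sigma_{CC}\end{pmatrix}$$
has compatible columns, and $\sigma^{-1}$ has the same form. The drift $\mu^0$ is compatible. Thus, under $Q_x$, the path $X_A$ is a function of $(W_A,W_C)$ and $X_B$ is a function of $(W_B,W_C)$. This proves the last claim.

Compatible fields remain compatible when multiplied by $\sigma^{-1}$ or differentiated along a compatible field. For a compatible drift, it follows that $w_l$, $\alpha_l$, $e_l\alpha_l$ and $c_{ij}^l$ involve only the variables of $A\cup C$, $B\cup C$ or $C$, according as $l$ lies in $A$, $B$ or $C$. In particular $v^\top gv=|w|^2$ splits.

If $i\in B$ or $j\in B$, then $[e_i,e_j]$ has only $B$-components, so $c_{ij}^l=0$ for $l\in A$. The same holds with $A$ and $B$ exchanged. The only terms of (A.6) that could involve both $A$ and $B$ are $c_{ji}^jw_i$, with one of $i,j$ in each set, and $c_{ij}^lc_{il}^j$, with one of $j,l$ in each set. All these terms vanish. ∎

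*Proof of Theorem 3.3.*

**(a) ⇒ (b) for all $T$.** By weak union we may add the paths of $X_A$ and $X_B$ outside $(0,T)$ to the conditioning. By the Markov property, the conditional law of $X[0,T]$ then depends only on $(X_C[0,T],X(0),X(T))$.

**(b) for all $T$ ⇒ (a).** Let $\xi_A$ and $\xi_B$ be bounded functions of $X_A[-m,m]$ and $X_B[-m,m]$. By stationarity and the Markov property, for $n\ge m$,
$$\mathbb E[\xi_A\xi_B\mid\mathcal G_n]=\mathbb E[\xi_A\mid\mathcal G_n]\,\mathbb E[\xi_B\mid\mathcal G_n].$$
Reverse martingale convergence and Proposition 2.5 give the same identity conditionally on $\mathcal Y_C$. A monotone class argument yields (a).

**(c) ⇒ (d).** Let a superscript $s,s'$ indicate evaluation with all $A$-variables multiplied by $s$ and all $B$-variables multiplied by $s'$. Then

$$
\mathscr L-\mathscr L^{1,0}-\mathscr L^{0,1}+\mathscr L^{0,0}=\int_0^1\!\!\int_0^1\sum_{a\in A,\,b\in B}\ \sum_{m,n}y_a^m\Big(\frac{\partial^2\mathscr L}{\partial y_a^m\partial y_b^n}\Big)^{s,s'}y_b^n\,ds\,ds'.
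$$

Extend $D$ to functions of finitely many variables $y^0,y^1,\dots$, and use the identity
$$y_a^m\varphi=y_a^0(-D)^m\varphi+D\sum_{j<m}y_a^{m-1-j}(-D)^j\varphi.$$
The integrand becomes $y_A^\top K[sy_A,s'y_B,y_C]_{AB}\,y_B$ plus a total derivative. By (c), the left side therefore equals $Dh$ for a smooth function $h(y^0,\dots,y^n)$. If $n\ge p$, then $\partial h/\partial y^n=\partial(Dh)/\partial y^{n+1}=0$. By induction $h$ depends on $x$ only.

**(d) ⇒ (b) for all $T$.** Taking the Hessian in $v$ shows that $g_{AB}=0$ and that $g_{AA}$ and $g_{AC}$ depend only on $x_{A\cup C}$. From $g\Sigma=I_k$ we get
$$\Sigma_{AC}=-g_{AA}^{-1}g_{AC}\Sigma_{CC},\qquad\Sigma_{AA}=g_{AA}^{-1}(I_{|A|}-g_{AC}\Sigma_{CA}).$$
So $A\cup C$ is regular. The same holds for $B\cup C$, and (A.8) follows.

By Lemma A.4, $\Lambda+Dh$ splits. It is affine in $v$, so we may replace its two summands by their first-order Taylor polynomials at $v=0$. The Stratonovich chain rule then gives
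$$S_T=S^1(X_{A\cup C})+S^2(X_{B\cup C})-h(X(T))+h(x)$$
for measurable functionals $S^1,S^2$. By Lemma A.4 and weak union, the $Q_x$-law of $(X_A,X_B)$ given $(X_C[0,T],X(T))$ is a product measure. The density (A.7) preserves this property, which proves (b).

**(b) for some $T$ ⇒ (c).** Put $t_1=T/3$ and $t_2=2T/3$. The relation in (b) holds under $P_x$ for almost every value $x$ of $X(0)$. Fix such an $x$. We divide the argument into four steps.

*Step 1: a factorisation.* Restrict paths to $[0,t_2]$, and let $Q^\gamma$ be the $Q_x$-law of $(X_A,X_B)$ given $X_C=\gamma$. Put $\Upsilon=(X_C[t_2,T],X(T))$. By (A.4), (A.7) and Bayes' formula, the $P_x$-law of $(X_A,X_B)$ given $(X_C,\Upsilon)=(\gamma,\upsilon)$ is proportional to

$$
e^{S_{t_2}}\,r(X(t_2),\upsilon)\,Q^\gamma. \tag{A.9}
$$

By (b), for $Q_x$-almost every $\gamma$ there is a $\upsilon$ for which (A.9) is a finite product measure. In particular, $Q^\gamma$ is equivalent to the product of its marginals.

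*Step 2: condition (A.8) holds.* Let $X$ and $X'$ solve the reference system from $x$, with the same $W_C$ and independent $W_H,W_H'$. They are conditionally i.i.d. given $X_C=X'_C$. By Step 1, the law of $\tilde X=(X_A,X_B',X_C)$ is absolutely continuous with respect to $Q_x$. So the quadratic covariation of $\tilde Z$ has derivative $\Sigma(\tilde X)$. Computing the same covariation from the equations gives
$$\Sigma_{A\cup C,A\cup C}(\tilde X)=\Sigma_{A\cup C,A\cup C}(X),\qquad\Sigma_{B\cup C,B\cup C}(\tilde X)=\Sigma_{B\cup C,B\cup C}(X'),$$
$$\Sigma_{AB}(\tilde X)=\Sigma_{AC}(X)\,\Sigma_{CC}^{-1}\,\Sigma_{CB}(X').$$
The process $(X_H,X_H',X_C)$ solves a system, so its value at $t_1$ has full support. By continuity the three identities hold for all states. The first two say that $A\cup C$ and $B\cup C$ are regular. The third, at equal states, gives $\Gamma_{AB}=0$ and hence $g_{AB}=0$.

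By Lemma A.4, $Q^\gamma$ is now itself a product measure, so the density in (A.9) factorises. Thus, for almost every $\gamma$, there are real measurable functions with

$$
S_{t_2}=\phi_\gamma(X_A)+\psi_\gamma(X_B)+\chi_\gamma(X(t_2))\qquad Q^\gamma\text{-a.s.} \tag{A.10}
$$

No measurability in $\gamma$ will be needed.

*Step 3: passage to smooth paths.* Let $y_A,y_A',y_B,y_B',y_C$ be smooth paths on $[0,t_1]$, with initial states given by $x$ and with $y_A=y_A'$ near $t_1$. For a functional $\Psi$ put
$$\square\Psi=\Psi(y_A,y_B,y_C)-\Psi(y_A',y_B,y_C)-\Psi(y_A,y_B',y_C)+\Psi(y_A',y_B',y_C),$$
and use the same notation for five processes. We claim that

$$
J:=\square\int_0^{t_1}\Lambda\,dt=0. \tag{A.11}
$$

On $[0,t_1]$, let $\Xi=(X_A,X_A',X_B,X_B',X_C)$ solve the reference equations from $x$, driven by independent $W_A,W_A',W_B,W_B',W_C$. By the form of $\sigma$ in Lemma A.4, this is a well-defined system. For $\varepsilon\in(0,1]$, let $E_\varepsilon$ be the event that $\Xi(t_1)$ is within $\varepsilon$ of the final state of the smooth paths and that $|\square S_{t_1}-J|<\varepsilon$. The support theorem, applied to $(\Xi,\square S)$, gives $\mathbb P(E_\varepsilon)>0$. On $E_\varepsilon$ we have $|X_A'(t_1)-X_A(t_1)|\le2\varepsilon$.

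On $[t_1,t_2]$, let $X_A,X_B,X_B',X_C$ continue as before. By (A.2) there is an $N$, independent of $\varepsilon$, such that their joint norm stays below $N$ on this interval with probability at least $3/4$ given $E_\varepsilon$. Steer $X_A'$ towards $X_A$ by Lemma A.2(a), applied to the autonomous system $(X_A,X_C)$ with $\eta=\varepsilon^{1/2}$. Given $E_\varepsilon$, with probability at least $1/2-4c_N\varepsilon$ the norm bound holds and the coupling succeeds.

Each of the four triples in $\square S$ satisfies the assumptions of Lemma A.1, and $X_C$ has its reference law. So, for almost every $\gamma$, the conditional law of each triple given $X_C=\gamma$, restricted to success, is absolutely continuous with respect to $Q^\gamma$. Hence (A.10) applies to all four triples. In the alternating sum, the terms $\phi_\gamma$ and $\psi_\gamma$ cancel. The terms $\chi_\gamma$ cancel as well, because $X_A'(t_2)=X_A(t_2)$. Therefore
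$$\square S_{t_2}=0\quad\text{a.s. on success.}$$

Now consider the Itô coefficients of $\square S$ after $t_1$, until the coupling stops or the norm bound fails. They consist of differences of smooth functions at bounded arguments at most $c\eta$ apart, together with terms $\omega_A\cdot u$. So they are $O(\eta)$. Given $E_\varepsilon$, the stopped increment of $\square S$ thus has second moment $O(\varepsilon)$, and its modulus exceeds $\varepsilon^{1/4}$ with probability $O(\varepsilon^{1/2})$.

For small $\varepsilon$, there is consequently an event of positive probability on which
$$|J|\le|J-\square S_{t_1}|+|\square S_{t_1}-\square S_{t_2}|\le\varepsilon+\varepsilon^{1/4}.$$
Letting $\varepsilon\to0$ proves (A.11).

*Step 4: conclusion.* In (A.11) take $y_A'=y_A+s\phi\mathbf 1_a$ and $y_B'=y_B+s'\psi\mathbf 1_b$, with test functions $\phi,\psi$ on $(0,t_1)$. The Lagrangian $\mathscr L^0$ splits, so it does not contribute to $J$. Differentiating in $s$ and $s'$ at zero gives
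$$\int\phi\,K[y]_{ab}\psi\,dt=0.$$
Thus $K[y]_{ab}=0$ on $(0,t_1)$ for every smooth $y$ with initial state $x$. At an interior time, the derivatives of such a path up to order $2p$ can be prescribed freely. This proves (c). ∎

*Proof of Proposition 3.4.* Put $\varphi_3=y_1$, $\varphi_4=y_2$ and $\varphi_5=y_1+y_2$. For a smooth, compactly supported $\chi\ge0$, take the stationary solution of
$$dY_1=(-Y_1+\chi(Y_1))\,dt+dW_1,\qquad dY_2=-Y_2\,dt+dW_2,$$
$$dY_c=-Y_c\,dt+\sqrt{1+\varphi_c(Y)^2}\,dW_c,\qquad c\in C.$$
The quadratic variations of $\mathcal Y_C$ determine the vector $(Y_1(t),Y_2(t))$ up to sign for every $t$. This planar process is locally equivalent to Brownian motion, so it never hits the origin. By continuity, its whole path is determined up to one global sign.

If $\chi=0$, that sign is uniform given $\mathcal Y_C$, by symmetry. The signs of $Y_1(0)$ and $Y_2(0)$ are then conditionally uniform with a known product, so conditional independence fails.

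Now let $\chi\not\equiv0$ be supported in $(N,N+1)$. The stationary density of $Y_1$ is proportional to $\exp(-y^2+2\int_{-\infty}^y\chi)$, so $\mathbb EY_1(0)>0$. By the ergodic theorem, $\mathcal Y_C$ determines the global sign. Hence $\mathcal Y_1$ and $\mathcal Y_2$ are functions of $\mathcal Y_C$, and conditional independence holds. Since $N$ is arbitrary, the claim follows. ∎

### A.3. Proofs of Section 4

*Proof of Theorem 4.2.* The implications (G) ⇒ (L) ⇒ (P) hold for all random elements. By (4.1), statement (P) means that $K_{ab}=0$ for all distinct non-adjacent $a,b$. By Remark 3.2(a), this follows from (F).

Assume (P), and let $C$ separate the non-empty sets $A$ and $B$. Let $\tilde A$ consist of all vertices reachable from $A$ without meeting $C$, and put $\tilde B=V\setminus(\tilde A\cup C)\supseteq B$. No edge joins $\tilde A$ and $\tilde B$, so $K_{\tilde A\tilde B}=0$. Theorem 3.3 gives (G).

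To obtain (F), let $\mathscr L|_{I'}$ denote $\mathscr L$ with all variables outside $I'$ set to zero, and put
$$\mathscr L_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\mathscr L|_{I'}.$$
By Möbius inversion, $\mathscr L=\sum_{I\subseteq V}\mathscr L_I$. If $I$ contains distinct non-adjacent $a,b$, insert the decomposition of Theorem 3.3(d) for $A=\{a\}$ and $B=\{b\}$. The contributions of $\mathscr L_1$ and $\mathscr L_2$ cancel in pairs, and $(Dh)|_{I'}=D(h|_{I'})$. So $\mathscr L_I$ is a total derivative, and (F) follows. ∎

*Proof of Corollary 4.3.* The matrix $\Sigma$ is block diagonal along the connected components $I$ of the dashed edges, and $\Sigma_{II}$ depends only on $x_I$. So $g$ is a product metric. Accordingly, $\mathscr L$ is a sum over $I$ of terms that involve only $I$ and the parents of its vertices. Any two vertices in such a set are adjacent in the augmented graph. Now apply (4.1). ∎

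### A.4. Proofs of Section 5

*Proof of Proposition 5.1.* We have $\mathscr L=\frac12v^\top gv-(g\beta)\cdot v+U$. The coefficient of $D^2$ in $K_{ab}$ is $-g_{ab}$, so $g_{ab}=0$ is necessary. If it holds, then (A.8) holds for $A=\{a\}$ and $B=\{b\}$, and $v^\top gv$ splits by Lemma A.4. The remaining two terms give
$$K[y]_{ab}=-F_{ab}D-\sum_c(\partial_bF_{ac})\,\dot y_c+\partial_a\partial_bU.$$
Since $y(t)$ and $\dot y(t)$ are arbitrary, the claim follows from (4.1). ∎

*Details for Example 5.4.* A stationary solution exists because the drift is $-y$ and the noise coefficient is bounded. For $A=\{1\}$, $B=\{2\}$ and $C=\{3\}$, condition (A.8) holds and the drift is compatible. Lemma A.4 and Theorem 3.3 give $K_{12}=0$ and $1-2\notin E_{CI}$.

The frame is
$$e_i=\sqrt{1-r(y_i)^2}\,\partial_i\quad(i=1,2),\qquad e_3=\partial_3+r(y_1)\partial_1+r(y_2)\partial_2.$$
We have $[e_1,e_2]=0$ and, for $i=1,2$,
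$$[e_i,e_3]=\frac{r'(y_i)}{1-r(y_i)^2}\,e_i=\cos(y_i)\,e_i.$$
The only term of (A.5) involving both $y_1$ and $y_2$ non-additively is $-d_3^2=-(\cos y_1+\cos y_2)^2$. Hence $\partial_1\partial_2R=-2\sin y_1\sin y_2$. ∎
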